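# HindcastSketch: The Optimal Error for Frequent Items in I.I.D. Streams, and the Price of Unbiasedness

Claude

*Autonomous unpublished manuscript*

**Abstract** How accurately can a small sketch count the frequent items of a stream, and what does it cost to make the counts unbiased? We answer both questions up to constant factors for i.i.d. streams, assuming ideal hash functions. Call an item frequent if its rate is at least $p$, and light if its rate is at most $p/8$. Suppose that the light items have total rate at most $\mu$ and that at most $R$ items are not light, where $R\ge2$. For a memory of $S$ bits, put $\lambda=\mu/(pS)$. The optimal mean squared error for the count of a frequent item is $\Theta(\lambda)$. For sketches that are unbiased on every stream it is $\Theta(\lambda\log\lambda)$. We also determine the trade-off for every intermediate amount of bias. The results hold when $S\ge CR\log^5N$ and $C\le\lambda\le np/(C\log^4N)$, where $n$ is the stream length, $m\ge 9/p$ is the universe size, $N=\max(n,m)$, and $C$ is a constant. In this range the optimal error does not depend on $n$. Up to logarithms, it improves on the squared error guaranteed by Count Sketch by the factor $np$. The upper bounds also hold for random-order streams.

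**Keywords** Data Streams; Sketches; Unbiased Estimation; Top-k Frequent Items; Lower Bounds

## 1 Introduction

### 1.1 Background and Motivation

A top-k sketch must find the frequent items and report their counts. Liu et al. [1] argue that these counts should be unbiased, so that errors cancel when results are aggregated. Their WavingSketch combines a list of candidate items with randomly signed *Waving Counters*.

The error bounds of WavingSketch, like those of Count Sketch [2], scale with a norm of the frequency vector, and so they grow with the stream. The experiments in [1] suggest that far better accuracy is possible. On synthetic Zipf data, the relative error on the top items is around $10^{-4}$. Compressing the sketch afterwards preserves much of this accuracy, while expanding it partway through the stream helps little.

This leaves two questions. What is the smallest error that any sketch can achieve for the frequent items of such a stream? And does unbiasedness increase it?

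### 1.2 Our Proposed Approach

Consider an item of rate $p$ in a stream of mostly light items, and let $\lambda=1/(pS)$. About $1/p$ other items arrive between two of its occurrences. A sketch of $S$ bits can therefore watch about a $1/\lambda$ fraction of the universe at a time. If it rotates the watched fraction, it discovers the item after about $\lambda$ occurrences.

One might expect an error of order $\lambda$. However, the sketch knows *how long* it was not watching, and it later learns the rate of the item. It can thus predict the missed count backwards in time, which we call a *hindcast*. Only the random fluctuation of the missed count remains, and that is of order $\sqrt\lambda$.

On a fixed stream the hindcast is biased. To correct it, we cut the stream into epochs of doubling length. In epoch $j$ the item occurs about $2^j$ times, with variance about $2^j$. The sketch measures this count with probability about $2^j/\lambda$ and reweights its difference from the hindcast. Each of the first $\log\lambda$ epochs then contributes variance $2^j\cdot\lambda/2^j=\lambda$.

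To make this a theorem, the sketch must spend only $O(1)$ bits per watched item on average. Its weights must also be exactly right on streams where its tests fail. HindcastSketch meets both requirements. Our lower bound shows that every unbiased sketch, whatever it stores, pays $\Omega(\lambda)$ in each of these epochs.

### 1.3 Key Contributions

The following hold with ideal hash functions, in the parameter range of Theorem 1.

- We give a sketch with mean squared error $O(\lambda)$ for every frequent item of an i.i.d. or random-order stream.
- A second estimator on the same sketch is exactly unbiased for every item of every stream. Its mean squared error in the setting above is $O(\lambda\log\lambda)$.
- We prove matching lower bounds on i.i.d. streams for all one-pass algorithms, and we obtain the whole trade-off between bias and error.
- We show that the optimal error is determined by the memory available early in the stream.

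For example, take $p=n^{-1/3}$, $S=n^{1/4}$, $\mu=1$, $m=n$ and $R$ constant. Ignoring logarithms, the Count Sketch guarantee is an error of $n^{3/8}$ at best, and the count itself has standard deviation $n^{1/3}$. The optimal root mean squared error is $\Theta(n^{1/24})$. With unbiasedness it is $\Theta(n^{1/24}\sqrt{\log n})$.

## 2 Background and Related Work

### 2.1 Problem Statement

**Data stream:** A stream $\sigma$ consists of $n$ items from $[m]$, and $f_i$ is the number of occurrences of item $i$. Put $N=\max(n,m)$. A stream is *stationary with rates* $q$ in either of two cases: its items are drawn i.i.d. from $q$, or it is a uniformly random ordering of a multiset with $f_x=nq_x$.

**Frequent and light items:** Item $x$ is *frequent* if $q_x\ge p$ and *light* if $q_x\le p/8$. The class $\mathcal C(p,R,\mu)$ consists of the rate vectors in which at most $R$ items are not light and the light items have total rate at most $\mu$.

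**Sketch:** An $S$-bit sketch reads the stream once and keeps at most $S$ bits between arrivals. It knows $n,m,p,R,\mu$ and the current position. It has free access to a random string $\rho$, independent of the stream, which provides ideal hash functions. After the stream it receives an item $i$ and outputs $\hat f_i$.

**Bias and error:** Let $b(\sigma,i)=\mathbb E_\rho\hat f_i-f_i$. The sketch is *unbiased* if $b(\sigma,i)=0$ for all $\sigma$ and $i$. It has *bias at most $\beta$* on a class if $\mathbb E_\sigma b(\sigma,i)^2\le\beta^2$ for every rate vector in the class and every frequent $i$. Its *error* is the supremum of $\mathbb E_{\sigma,\rho}(\hat f_i-f_i)^2$ over the same pairs. The target is the actual count $f_i$, not its expectation.

Logarithms are binary. The letters $c,C$ denote positive absolute constants.

**Theorem 1** *There is a constant $C$ with the following property. Let $p\le1/2$, $m\ge9/p$, $R\ge2$ and $0<\mu\le1$. Suppose that*
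$$S\ge CR\log^5N\qquad\text{and}\qquad C\le\lambda:=\frac{\mu}{pS}\le\frac{np}{C\log^4N}.$$
*For every $\beta\in[0,\infty]$, the smallest error of an $S$-bit sketch with bias at most $\beta$ on the i.i.d. streams of $\mathcal C(p,R,\mu)$ is*
$$\Theta\!\left(\lambda\,\log\Big(2+\frac{\lambda}{1+\beta^2}\Big)\right).$$
*The upper bound also holds in random order. For $\beta=0$ it is attained by a sketch that is unbiased on every stream.*

Up to logarithms, the condition on $S$ says that the items that are not light fit in memory. The upper limit on $\lambda$ says that the stream is long enough for a frequent item to be discovered.

### 2.2 Related Work

**Sketch-based and KV-based solutions:** Count Sketch [2] with $w$ counters guarantees a squared error of about $F_2^{\rm tail}/w$, where $F_2^{\rm tail}$ is the sum of the squared counts outside the top $w$. When the light rate is $\mu$, $w\le S$ and $\lambda$ is large, this guarantee is at least of order $\mu n/S=\lambda np$. WavingSketch [1] counts some items exactly and estimates the others from counters of the same kind. Space-Saving [3] and Unbiased Space-Saving [4] need about $1/p$ cells to guarantee that an item of rate $p$ is retained. Sample-and-hold [5] and randomized admission [6] begin counting an item at a random occurrence. The papers [6,7] analyze particular sketches on i.i.d. streams.

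**Random order and the needle problem:** Braverman, Garg and Woodruff [8] and Velusamy and Yu [9] find $\ell_2$ heavy hitters in optimal space, for a range of thresholds, in random and partially random order. Detecting a planted item of rate $p$ in $n$ uniform samples requires $\Omega(1/(p^2n))$ bits. Lovett and Zhang [10] proved this up to a logarithm. Braverman et al. [11] removed the logarithm and gave a matching algorithm for $p\le(n\log^3n)^{-1/2}$. These results concern finding an item. We know of no earlier determination of the optimal error of its count in our setting.

**Ideas that we reuse:** Testing a random part of the universe with short fingerprints over growing windows comes from [8,9,11]. Signed counters come from [2,1]. Our correction is a Horvitz–Thompson difference estimator [12,13], combined with random truncation as in Rhee and Glynn [14]. Lemma 6 is a one-pass form of the needle bound, and it uses the information measure of [8,11]. Inequalities like Lemma 5 appear in [15,16]. We prove both lemmas in the form that we need. Our lower bound for unbiased sketches can be viewed as a bounded-memory counterpart of the Godambe–Joshi bound in survey sampling [17].

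### 2.3 Probabilistic Tools

In a stationary stream, the count of an item in a fixed set of positions is binomial or hypergeometric. In both cases it obeys the binomial Chernoff bounds. If its mean is $z$, its variance is at most $z$ and its fourth central moment is $O(z+z^2)$ [18].

The counts of different items in these positions are negatively associated [19]. This property is preserved by adjoining independent variables and by taking increasing functions of disjoint groups. A sum of negatively associated indicators with mean at most $t/6$ exceeds $t$ with probability at most $2^{-t}$ [20].

## 3 The HindcastSketch Algorithm

### 3.1 Data Structure

The sketch has a parameter $\Lambda\ge1$, a power of two, which will be of order $\lambda$. Let $C_1,C_2$ be sufficiently large constants, and let $L$ be the least integer with $2^L\ge C_1\ln N$. In §3 and §4.1–4.3 we assume $R\ge1$ and
$$np\ge4\Lambda\,16^{L+1}.\tag{1}$$

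**Scales:** Let $\ell_0$ be the power of two with $1\le p\ell_0<2$. The *scales* are $\ell=1,2,4,\dots,\ell_0$. Scale $\ell$ serves items whose rate is about $1/\ell$. Its budget $B=B_\ell$ is the least power of two with
$$B\ge\mu\ell/\Lambda+8^L(R+\ln N).$$

**Epochs:** Let $n_*$ be the power of two in $(n/4,n/2]$. At scale $\ell$, put $t_0=0$ and $t_j=2^{j-1}\ell$ for $j\ge1$, and define $J$ by $t_J=n_*$. The *epochs* are $E_j=(t_j,t_{j+1}]$ for $0\le j<J$. Scale $\ell_0$ has one more epoch, the *pilot* $E_*=E_J=(n_*,n]$.

The *start positions* of epoch $j$ form a set $\Sigma_j$. We put $\Sigma_0=\{0\}$, and for $j\ge1$ we let $\Sigma_j$ be the set of multiples of $\ell$ in $(t_{j-1},t_j]$. These sets are disjoint, and $|\Sigma_j|\ge2^j/4$.

Every epoch of every scale has four independent hash functions of its own. They give each item $x$:

- a uniform start position $g(x)\in\Sigma_j$;
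- a uniform number $u(x)\in[0,1]$;
- a string $h(x)$ of uniform bits;
- a uniform sign $s(x)\in\{+1,-1\}$.

**Depths:** For $0\le r\le L+1$, put
$$\pi_{j,r}=\min\{1,\ 2^j/(\Lambda16^r)\}.$$
Let $r_j$ be the largest $r\le L$ with $\pi_{j,r}=1$, or $0$ if there is none. For each *depth* $r\in[r_j,L]$, the epoch has a *list* with room for $R$ items, each with a Waving Counter. The epoch also has one *backup* Waving Counter, which plays the role of depth $L+1$.

For the pilot, (1) gives $2^J\ge np/4\ge\Lambda16^{L+1}$. Hence $r_J=L$ and $\pi_{J,L}=\pi_{J,L+1}=1$.

**Probes:** For each start position $\tau\in\Sigma_j$ and depth $r\in[r_j,L]$ there is a *probe*. It *admits* the items with $g(x)=\tau$ and $u(x)\le\pi_{j,r}$. Items are admitted independently, each with probability
$$\pi_{j,r}/|\Sigma_j|\le4/(\Lambda16^r).\tag{2}$$

Starting just after position $\tau$, the probe runs through *levels* $a=r,\dots,L$ on consecutive windows $T_a$ of length $2^a\ell$. The windows may extend beyond the epoch. By (1), they end before the stream does.

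For $a<L$, the *level-$a$ key* of $x$ is the first $\log B+20a$ bits of $h(x)$. The level-$L$ key is $x$ itself. Level $a$ has a table with room for $\lceil C_2B8^{-a}\rceil$ cells. Each cell holds a key, a *test counter* and a Waving Counter.

### 3.2 Basic Operations

**Insertion:** Suppose that $x$ arrives at position $t$. In each epoch containing $t$, add $s(x)$ to the backup counter, and to the counter of $x$ in every list that records $x$.

Next consider each running probe that admits $x$. Let it have epoch $j$ and depth $r$, and let $t\in T_a$. If $a>r$, look in the previous table for a cell that has the level-$(a-1)$ key of $x$ and has *passed*, as defined below. This cell is the *parent*. If $a>r$ and there is no parent, the probe ignores $x$. Otherwise there are three cases.

*Case 1:* The current table has a cell with the key of $x$. Unless that cell is frozen, increment its test counter and, if $t\in E_j$, add $s(x)$ to its Waving Counter.

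*Case 2:* There is no such cell, and the table has room. Create one with test counter $0$ and a copy of the parent's Waving Counter, or $0$ if $a=r$. Then proceed as in Case 1.

*Case 3:* There is no such cell, and the table is full. Ignore $x$.

At a level $a<L$, a cell becomes *frozen* once its test counter exceeds $8\cdot2^a$. A frozen cell stays in the table. At the end of $T_a$, a cell *passes* if it is not frozen and its test counter is at least $2^{a-1}$. The table of level $a-1$ is then discarded. At the end of $T_L$, the passed cells move to the epoch's list of depth $r$, in item order and while there is room, and the probe ends.

**Reading an epoch:** For an item $i$, epoch $j$ returns a weight $w_j$ and a value $Y_j$.

- If some list records $i$, take the one of least depth $r$. Set $w_j=1/\pi_{j,r}$, and let $Y_j$ be $s(i)$ times the counter of $i$.
- Otherwise, if $u(i)\le\pi_{j,L+1}$, set $w_j=1/\pi_{j,L+1}$, and let $Y_j$ be $s(i)$ times the backup counter.
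- Otherwise set $w_j=Y_j=0$.

**Estimation:** First read the pilot. Its weight is always $1$; call its value $Y_*$. Put $\hat q=Y_*/|E_*|$, and choose the largest scale $\ell$ with $\hat q\ell<3$. Such a scale exists because $\hat q\le2$. At this scale, the hindcast for epoch $j$ is $\nu_j=\hat q|E_j|$. Given an integer $j_0\ge0$ with $2^{j_0}\le\Lambda$, output
$$\hat f_i=Y_*+\sum_{j<J}\nu_j+\sum_{j_0\le j<J}w_j\,(Y_j-\nu_j).\tag{3}$$
The choice $j_0=0$ gives the unbiased estimator, and $j_0=\log\Lambda$ gives the smallest error bound. The choice can be made at query time.

**Top-k query:** Take the items in the pilot's list and rank them by (3).

## 4 Mathematical Analysis

Fix an item $i$. Write $F_j$ for its count in $E_j$, and $F_*$ for its count in the pilot.

### 4.1 Proof of Unbiasedness

In this subsection the stream is fixed and arbitrary. We say that $i$ *collides at level $a$* of a probe if another admitted item arrives in $T_a$ with the same level-$a$ key.

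**Lemma 1** *If the list of depth $r$ of epoch $j$ records $i$, then the final counter of $i$ is $s(i)F_j+\sum_{x\ne i}n_xs(x)$. The integers $n_x\ge0$ do not depend on the signs, and*
$$\sum_{x\ne i}n_x\le\sum_{a=r}^{L-1}8\cdot2^a\,\mathbf 1[i\text{ collides at level }a].\tag{4}$$
*The backup counter has the same form, with $\sum_x n_x\le n$.*

*Proof* The signs never affect which cells are created, frozen, passed or listed. The level-$a$ key of an item determines its keys at all earlier levels. So the ancestors of the listed cell carry the keys of $i$.

No cell is removed during its window. A key that is refused for lack of room is therefore refused for the rest of that window. Hence each ancestor was created at the first admitted arrival with its key. Each ancestor passed, so it was never frozen. The probe starts no later than the epoch, and the list takes over when the probe ends. It follows that every occurrence of $i$ in $E_j$ is counted exactly once.

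Other items contribute only at levels $a<L$ where $i$ collides. They contribute at most $8\cdot2^a$ arrivals at such a level. The claim about the backup counter is immediate. ∎

Let $\omega$ denote all the randomness of the epoch except $u(i)$ and the signs. Consider the run in which $u(i)$ is replaced by $0$. Let $r^*=r^*(\omega)$ be the least depth whose list records $i$ in that run, or $L+1$ if there is none. From now on, $n_x$ denotes the coefficients of Lemma 1 at depth $r^*$ in that run.

**Lemma 2** *For a fixed number $\nu$, let $\varepsilon_j=\nu+w_j(Y_j-\nu)-F_j$. Then $\mathbb E[\varepsilon_j\mid\omega]=0$, and*
$$\mathbb E[\varepsilon_j^2\mid\omega]=\Big(\frac1{\pi_{j,r^*}}-1\Big)(F_j-\nu)^2+\frac1{\pi_{j,r^*}}\sum_{x\ne i}n_x^2.\tag{5}$$

*Proof* Different depths share no tables or lists. So depth $r$ depends on $u(i)$ only through the event $u(i)\le\pi_{j,r}$. In particular, no depth below $r^*$ records $i$, whatever the value of $u(i)$.

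If $u(i)\le\pi_{j,r^*}$, the query reads depth $r^*$. Otherwise $u(i)>\pi_{j,r}$ for all $r\ge r^*$, and $w_j=0$. Thus
$$w_j=\frac{\mathbf 1[u(i)\le\pi_{j,r^*}]}{\pi_{j,r^*}},\qquad \varepsilon_j=(w_j-1)(F_j-\nu)+w_j\sum_{x\ne i}n_xs(x)s(i).$$
Given $\omega$, the weight has mean $1$ and second moment $1/\pi_{j,r^*}$, and it is independent of the signs. The signed sum has mean $0$ and second moment $\sum n_x^2$. Both claims follow. ∎

**Theorem 2** *With $j_0=0$, we have $\mathbb E\hat f_i=f_i$ for every stream and every item.*

*Proof* Lemma 2 with $\nu=0$ gives $\mathbb EY_*=F_*$. Now condition on the randomness of the pilot. This fixes the scale and every $\nu_j$, and the other epochs have independent randomness. By Lemma 2, each term $\nu_j+w_j(Y_j-\nu_j)$ has conditional mean $F_j$. Finally, $f_i=F_*+\sum_{j<J}F_j$. ∎

### 4.2 Memory

**Theorem 3** *On every stream, HindcastSketch uses $O\big(\mu/(p\Lambda)+R\log^5N\big)$ bits.*

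*Proof* Fix a scale. A table of level $a<L$ holds $O(B8^{-a})$ keys out of $B2^{20a}$ possible ones. Coding the gaps between the sorted keys takes $O((a+1)B8^{-a})$ bits. Because of freezing, both counters of a cell have absolute value $O(2^a)$, so the counters fit in the same bound. A table of level $L$ takes $O(B8^{-L}\log N)$ bits.

At any time, at most $2^a$ probes of each depth $r\le a$ are at level $a$. Each of them keeps at most two tables. All tables together therefore take
$$O\Big(B\sum_{a\le L}(a+1)^24^{-a}+B(L+1)4^{-L}\log N\Big)=O(B)$$
bits. The sum of $B_\ell$ over the $O(\log N)$ scales is $O(\mu/(p\Lambda)+R\log^5N)$. The lists and backup counters take $O(RL\log^3N)$ bits in all. ∎

### 4.3 Variance and Error Bound

Now let the stream be stationary with rates in $\mathcal C(p,R,\mu)$, and let $i$ be frequent. Probabilities are over both the stream and the hash functions.

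**Lemma 3** *With probability $1-O(N^{-20})$, nothing is refused for lack of room and no light item enters a list. This remains true if $u(i)$ is replaced by $0$.*

*Proof* It suffices to bound the number of cells when tables and lists have unlimited room. We count all items that are not light as if they were admitted, so the value of $u(i)$ is irrelevant.

Fix a probe of depth $r$. Recall that $B8^{-a}\ge R+\ln N$ for all $a\le L$. By §2.3, each of the three size bounds below fails with probability at most $N^{-30}$, if its constant is large enough.

*Arrivals.* Let $D_a$ be the set of admitted items that occur in $T_a$. By (2),
$$\mathbb E|D_a|\le R+4B2^a16^{-r}.\tag{6}$$
Hence $|D_a|=O(B2^a)$ for every $a$, and $|D_r|=O(B8^{-r})$. The latter bounds the first table.

*Items that reach the threshold alone.* Put $\theta=2^{a-1}$. The count of a light item $x$ in $T_a$ has mean $y_x\theta$, where $y_x=2q_x\ell\le1/2$. For $\theta\ge1$, the Chernoff bound shows that this count reaches $\theta$ with probability at most
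$$(y_xe^{1-y_x})^\theta\le4y_x(0.83)^\theta.$$
For $\theta=1/2$, the right side is still an upper bound, by Markov's inequality. We have $\sum_{x\text{ light}}y_x\le2\mu\ell$. So the number of admitted items whose own count in $T_a$ reaches $\theta$ has mean at most $R+32B(0.83)^\theta$. This number is therefore $O(B8^{-a})$.

*Shared keys.* For $a<L$, condition on $D_a\cup D_{a+1}$, of size $d=O(B2^a)$. Reveal the level-$a$ keys of its items one at a time. Each key repeats an earlier one with conditional probability at most $d/(B2^{20a})$. The number of repeats is thus dominated by a binomial variable of mean $O(B2^{-18a})$. The number of items that share a key is at most twice the number of repeats, so it is $O(B8^{-a})$.

An item that creates a cell at a level $a+1>r$ either reached the threshold alone in $T_a$, or shares its level-$a$ key with another item of $D_a$. So every table fits if $C_2$ is large.

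Finally, an item enters a list only if its own count in $T_L$ reaches $2^{L-1}$. For a light item this has probability at most $N^{-30}$ if $C_1$ is large. Each item is admitted by at most one probe for a given epoch and depth, so a list then receives at most $R$ items. A union bound over the $O(N^2)$ tables and the $m$ items completes the proof. ∎

**Lemma 4** *Fix an epoch at a scale with $1\le q_i\ell\le4$, and replace $u(i)$ by $0$. In the probe of depth $r$ that admits $i$, a collision at level $a<L$ has probability $O(2^{-19a})$. The list of depth $r$ misses $i$ with probability $O(2^{-19r})$. For $r=L$, this probability is $O(N^{-20})$.*

*Proof* Condition on $g(i)$, which fixes the windows. By (6), the probability of a collision at level $a$ is at most $\mathbb E|D_a|/(B2^{20a})=O(2^{-19a})$. There are no collisions at level $L$.

The count of $i$ in $T_a$ has mean between $2^a$ and $4\cdot2^a$. It lies outside $[2^{a-1},8\cdot2^a]$ with probability at most $2\exp(-2^a/8)$.

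If there is no such deviation, no collision and no lack of room, then $i$ enters the list. Sum these probabilities over $a\ge r$ and apply Lemma 3. ∎

**Theorem 4** *For every stationary stream with rates in $\mathcal C(p,R,\mu)$ and every frequent item $i$, the estimator (3) satisfies*
$$\mathbb E(\hat f_i-f_i)^2=O\big(\Lambda\log(2\Lambda/2^{j_0})\big)\qquad\text{and}\qquad\mathbb E_\sigma b(\sigma,i)^2=O(2^{j_0}).$$

*Proof* Take $\nu=\nu_j$ in the definition of $\varepsilon_j$. Then
$$\hat f_i-f_i=\Delta+\sum_{j_0\le j<J}\varepsilon_j,\qquad\text{where}\quad\Delta=(Y_*-F_*)+\sum_{j<j_0}(\nu_j-F_j).$$
Given the stream and the randomness of the pilot, $\Delta$ is fixed, and the $\varepsilon_j$ are independent with mean zero. Therefore
$$\mathbb E(\hat f_i-f_i)^2=\mathbb E\Delta^2+\mathbb E\sum_{j_0\le j<J}\varepsilon_j^2,\qquad\mathbb E\,b^2\le\mathbb E\Delta^2.\tag{7}$$

*The pilot.* Let $\mathcal G$ be the event that $Y_*=F_*$ and $|\hat q-q_i|\le q_i/4$. The pilot admits $i$ at depth $L$, where there is neither freezing nor collision, and $q_i\ell_0\ge1$. Lemma 3 and the Chernoff bound give $\mathbb P(\mathcal G^c)=O(N^{-20})$. By (1), all weights are at most $n$. Hence $|\Delta|$ and $|\varepsilon_j|$ are $O(N^2)$, and $\mathcal G^c$ contributes $O(1)$ to (7).

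On $\mathcal G$, the chosen scale satisfies $q_i\ell<4$. It also satisfies $q_i\ell\ge1$, because either $\ell=\ell_0$ or $2\hat q\ell\ge3$. There are at most three such scales. Moreover, on $\mathcal G$ we have $\nu_j=\bar\nu_j:=F_*|E_j|/|E_*|$. It therefore suffices to bound (7) at one fixed such scale, with $Y_*$ replaced by $F_*$ and $\nu_j$ by $\bar\nu_j$, and without conditioning on $\mathcal G$.

The variables $F_j$ and $\bar\nu_j$ have the same mean, which is $O(2^j)$, and $|E_j|\le|E_*|$. So §2.3 gives
$$\mathbb E(F_j-\bar\nu_j)^4=O(4^j).\tag{8}$$
The same reasoning for the union of the first $j_0$ epochs gives $\mathbb E\Delta^2=O(2^{j_0})$. It remains to sum the two terms of (5) over $j$.

*First term.* The value $r^*=r$ contributes only if $\pi_{j,r}<1$, that is, if $2^j<\Lambda16^r$. In that case either $r=0$, or $r>r_j$ and the list of depth $r-1$ missed $i$. Hence $\mathbb P(r^*=r)=O(2^{-19r})$ by Lemma 4. By (8) and Cauchy–Schwarz, the pair $(j,r)$ contributes at most
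$$\frac{\Lambda16^r}{2^j}\cdot O(2^{-9r})\cdot O(2^j)=O(\Lambda2^{-5r}).$$
For a given $r$, there are at most $\log(\Lambda/2^{j_0})+4r$ such epochs $j\ge j_0$. The total is $O(\Lambda\log(2\Lambda/2^{j_0}))$.

*Second term.* Let $r_j\le r<L$. Then $\pi_{j,r+1}<1$, so $1/\pi_{j,r}\le\Lambda16^{r+1}2^{-j}$. The right side of (4) is at most twice its largest term. Lemma 4 therefore gives
$$\mathbb E\Big[\mathbf 1[r^*=r]\sum_x n_x^2\Big]\le\sum_{a\ge r}256\cdot4^a\cdot O(2^{-19a})=O(2^{-17r}).$$
These pairs $(j,r)$ contribute $\sum_{j,r}O(\Lambda2^{-j}2^{-13r})=O(\Lambda)$. If $r^*=L$, all the $n_x$ vanish. The case $r^*=L+1$ has probability $O(N^{-20})$ in each epoch, and contributes $O(1)$ in total. ∎

The argument for the pilot, with a union bound, also covers the top-k query. With probability $1-O(N^{-19})$, the pilot's list contains every frequent item and no light item.

### 4.4 Lower Bound

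The lower bound holds for any background distribution. Let $p\le1/2$, and let $Q$ be a distribution on $[m]$. Let $\mathcal L$ be a set of items such that $Q_x\le p/8$ for all $x\in\mathcal L$, and $Q(\mathcal L)=\mu>0$.

**The planted stream:** Draw the following independently: an item $I\sim Q(\cdot\mid\mathcal L)$, items $V_1,\dots,V_n\sim Q$, and bits $Z_1,\dots,Z_n$ with $\mathbb P(Z_t=1)=p$. Position $t$ holds $I$ if $Z_t=1$, and $V_t$ otherwise. Given $I$, the stream is i.i.d. and $I$ is frequent. Let $M_t$ be the state of the sketch after position $t$, and put $\mathcal E=\hat f_I-f_I$.

**Theorem 5** *Let $\lambda=\mu/(pS)\ge C$ and $n\ge\lambda/p$. Suppose that a sketch keeps at most $S$ bits during the first $\lambda/p$ arrivals. Its memory may be unlimited afterwards. On the planted stream, $\mathbb E|\mathcal E|\ge c\sqrt\lambda$. If moreover $\mathbb E\,b(\sigma,I)^2\le\beta^2$, then*
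$$\mathbb E\,\mathcal E^2\ge c\,\lambda\log\Big(2+\frac{\lambda}{1+\beta^2}\Big).$$

We first show that the early states reveal little about $Z$. Write $H^2(P,P')=\frac12\sum_w\big(\sqrt{P(w)}-\sqrt{P'(w)}\big)^2$ for the squared Hellinger distance.

**Lemma 5** *Let $P,P'$ be laws of a finite sequence over a finite set, each given by transition kernels. For a proper prefix $w$, let $d(w)$ be the squared Hellinger distance between the two kernels at $w$. Then $H^2(P,P')\le10\sum_wP(w)d(w)$.*

*Proof* Stop the sequence at its first prefix $w$ with $P'(w)>4P(w)$, if there is one. Let $H_0^2$ be the squared Hellinger distance between the two laws of the stopped sequence.

Extending an unstopped prefix $w$ by one step lowers the affinity $\sum\sqrt{PP'}$ by $\sqrt{P(w)P'(w)}\,d(w)$, which is at most $2P(w)d(w)$. Hence $H_0^2\le2\sum_wP(w)d(w)$.

A prefix $w$ at which we stop contributes at least $P'(w)/8$ to $H_0^2$. Its completions contribute at most $(P(w)+P'(w))/2\le5P'(w)/8$ to $H^2(P,P')$. All other sequences contribute equally to both. So $H^2(P,P')\le5H_0^2$. ∎

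**Lemma 6** *Let $0\le v'<v\le\lambda/p$ be integers. Let $P_{\rho,I,Z}$ be the law of $(M_{v'},M_v)$ given $(\rho,I,Z)$. Let $P^0_\rho$ be its law given $\rho$ when the sketch reads $V$ instead. Then*
$$\mathbb E\,H^2(P^0_\rho,P_{\rho,I,Z})\le10(pv+2)/\lambda.$$

*Proof* Fix $\rho$. For the run on $V$ and for $k\le t\le v$, let $A(k,t)$ be the conditional mutual information $\mathrm{MI}(V_k;M_t\mid M_{k-1})$. The inputs are independent, and $V_1,\dots,V_{k-1}$ affect $M_t$ only through $M_{k-1}$. So $A(k,t)=\mathrm{MI}(V_k;M_t\mid V_1,\dots,V_{k-1})$, and the chain rule gives
$$\sum_{k\le t}A(k,t)\le S.\tag{9}$$

Now fix $I$ and $Z$. Cut $[1,v]$ into segments by starting a new segment at $1$, at $v'+1$, and at each $k$ with $Z_k=1$. In both runs, the states at the ends of the segments form a Markov chain. The two kernels of a segment $[k,t]$ agree unless $Z_k=1$. If $Z_k=1$, the planted kernel is the unplanted kernel conditioned on $V_k=I$.

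Apply Lemma 5 with the run on $V$ as $P$, and then average over $I$. Squared Hellinger distance is at most Kullback–Leibler divergence, and the law of $I$ is at most $Q/\mu$ pointwise. So a segment $[k,t]$ with $Z_k=1$ contributes at most $10A(k,t)/\mu$. Keeping only the pair $(M_{v'},M_v)$ cannot increase the distance.

Finally, average over $Z$. If $t\notin\{v',v\}$, then $[k,t]$ can be such a segment only when $Z_k=Z_{t+1}=1$, which has probability $p^2$. If $t\in\{v',v\}$, the probability is at most $p$. By (9), the total is at most $10(p^2v+2p)S/\mu$. ∎

**Lemma 7** *In the setting of Lemma 6, let $\xi$ be a function of $Z$ with $|\xi|\le1$ and $\mathbb E\xi=0$. Then $\eta=\mathbb E[\xi\mid\rho,I,M_{v'},M_v]$ satisfies $\mathbb E\eta^2\le80(pv+2)/\lambda$.*

*Proof* Fix $\rho$, $I$ and a value $w$ of the pair of states. Put $\gamma=\sqrt{P_{\rho,I,Z}(w)}$ and $\bar\gamma=\mathbb E_Z\gamma$. The value $w$ has probability $\mathbb E_Z\gamma^2$, and on it $\eta=\mathbb E_Z[\xi\gamma^2]/\mathbb E_Z\gamma^2$. Since $\mathbb E\xi=0$, Cauchy–Schwarz gives
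$$\big(\mathbb E_Z[\xi\gamma^2]\big)^2=\big(\mathbb E_Z[\xi(\gamma-\bar\gamma)(\gamma+\bar\gamma)]\big)^2\le4\operatorname{Var}_Z(\gamma)\,\mathbb E_Z\gamma^2.$$
Thus $w$ contributes at most
$$4\operatorname{Var}_Z(\gamma)\le4\,\mathbb E_Z\Big(\gamma-\sqrt{P^0_\rho(w)}\Big)^2$$
to the second moment of $\eta$. Summing over $w$ and averaging over $(\rho,I)$ gives $\mathbb E\eta^2\le8\,\mathbb EH^2$. Now apply Lemma 6. ∎

*Proof of Theorem 5* We may assume that the moment to be bounded is finite. Put $v_j=2^j\lceil1/p\rceil$. Consider the indices $j\ge1$ with $pv_j\le c_1\lambda$, where $c_1$ is a small constant fixed below. There is at least one such index when $C$ is large.

*Step 1: one test variable for each epoch.* Let $K_j$ be the sum of $Z_t$ over $v_{j-1}<t\le v_j$. It is binomial with mean $pv_j/2\ge1$. Hölder's inequality with its second and fourth central moments gives $\mathbb E|K_j-\mathbb EK_j|\ge c\sqrt{pv_j}$.

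Let $\chi_j$ be the sign of $K_j-\mathbb EK_j$, and put
$$\xi_j=(\chi_j-\mathbb E\chi_j)/2,\qquad\eta_j=\mathbb E[\xi_j\mid\rho,I,M_{v_{j-1}},M_{v_j}].$$
Then $|\xi_j|\le1$, $\mathbb E\xi_j=0$ and $\mathbb E[K_j\xi_j]\ge c\sqrt{pv_j}/2$. Since $pv_j\ge2$, Lemma 7 gives
$$\mathbb E\eta_j^2\le160\,pv_j/\lambda.\tag{10}$$

*Step 2: the error correlates with every test.* Let $G_j$ be the count of $I$ in the first $v_j$ positions. Then $\mathcal E+G_j$ equals $\hat f_I$ minus the count of $I$ after position $v_j$. It is a function of $\rho$, $I$, $M_{v_j}$ and the pairs $(Z_t,V_t)$ with $t>v_j$. It is therefore conditionally independent of $\xi_j$ given $(\rho,I,M_{v_{j-1}},M_{v_j})$. Hence $\mathbb E[(\mathcal E+G_j)(\eta_j-\xi_j)]=0$, that is,
$$\mathbb E[\mathcal E(\eta_j-\xi_j)]=\mathbb E[G_j\xi_j]-\mathbb E[G_j\eta_j].$$

We have $\mathbb E[G_j\mid I,Z]=v_jQ_I+(1-Q_I)\sum_{t\le v_j}Z_t$. So
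$$\mathbb E[G_j\xi_j]=\mathbb E[1-Q_I]\;\mathbb E[K_j\xi_j]\ge c\sqrt{pv_j}/4.$$
Also $\mathbb E[\eta_j\mid I]=0$ and $\operatorname{Var}(G_j\mid I)\le2pv_j$. By (10), it follows that $|\mathbb E[G_j\eta_j]|\le\sqrt{320\,c_1\,pv_j}$. Choosing $c_1$ small, we obtain a constant $c_2>0$ with
$$\mathbb E[\mathcal E(\eta_j-\xi_j)]\ge c_2\sqrt{pv_j}.\tag{11}$$

The largest index has $pv_j\ge c_1\lambda/2$, and $|\eta_j-\xi_j|\le2$. This proves $\mathbb E|\mathcal E|=\Omega(\sqrt\lambda)$, and hence $\mathbb E\mathcal E^2=\Omega(\lambda)$.

*Step 3: small bias forces a large projection.* The string $\rho$ is independent of $(I,Z,V)$. Hence $|\mathbb E[\mathcal E\xi_j]|=|\mathbb E[b(\sigma,I)\xi_j]|\le\beta$. Suppose that $c_2\sqrt{pv_j}\ge2\beta$. Then (11) gives $\mathbb E[\mathcal E\eta_j]\ge c_2\sqrt{pv_j}/2$, and (10) gives
$$\frac{(\mathbb E[\mathcal E\eta_j])^2}{\mathbb E\eta_j^2}\ge\frac{c_2^2}{640}\,\lambda.\tag{12}$$
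The number of such indices is at least $\log(\lambda/(1+\beta^2))-O(1)$.

*Step 4: the projections are orthogonal.* Let $\mathcal H_j$ be generated by $\rho$, $I$ and the pairs $(Z_t,V_t)$ with $t\le v_j$. The variable $\eta_j$ is $\mathcal H_j$-measurable. The law of $M_{v_j}$ given $\mathcal H_{j-1}$ depends only on $(\rho,I,M_{v_{j-1}})$. Therefore
$$\mathbb E[\eta_j\mid\mathcal H_{j-1}]=\mathbb E[\eta_j\mid\rho,I,M_{v_{j-1}}]=\mathbb E[\xi_j\mid\rho,I,M_{v_{j-1}}]=0.$$
So the $\eta_j$ are pairwise orthogonal. By Bessel's inequality, $\mathbb E\mathcal E^2$ is at least the sum of the left sides of (12). Together with the bound $\Omega(\lambda)$ from Step 2, this proves the theorem. ∎

### 4.5 Proof of Theorem 1

For the upper bound, let $\Lambda$ be a power of two between $C'\lambda$ and $2C'\lambda$, where $C'$ is a large constant. If $C$ is large enough, then (1) holds, and Theorem 3 bounds the memory by $S$.

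Choose the largest $j_0\le\log\Lambda$ for which the bound on $\mathbb Eb^2$ in Theorem 4 is at most $\beta^2$. If there is none, take $j_0=0$, which is unbiased by Theorem 2. In both cases $2^{j_0}=\Theta(\min\{\lambda,1+\beta^2\})$, and Theorem 4 gives the claimed error.

For the lower bound, let $Q$ spread mass $\mu$ evenly over a set $\mathcal L$ of $\lceil8/p\rceil$ items, and put mass $1-\mu$ on one extra item. Given $I$, only $I$ and the extra item can fail to be light. If the extra item is not light, the light rate is at most $\mu$. If it is light, then $1-\mu\le p/4$, and the light rate is at most $1-p\le\mu$. So for every value of $I$ the rates lie in $\mathcal C(p,R,\mu)$, and Theorem 5 applies. ∎

## 5 Application

### 5.1 Finding Top-k Frequent Items under a Zipf Distribution

Let the item of rank $x$ have rate proportional to $x^{-\alpha}$, and let $p$ be the rate at rank $k$. Constants in this subsection may depend on $\alpha>0$. We can take $R=\lceil8^{1/\alpha}k\rceil$.

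If $\alpha<1$, we take $\mu=1$, and then $\lambda=\Theta(k^\alpha m^{1-\alpha}/S)$. In the range of Theorem 1, each top-k count has mean squared error $O(\lambda)$, or $O(\lambda\log\lambda)$ without bias. If $R\le m/2$, the light items have constant total rate. Theorem 5 then shows that both bounds are tight for this background with one more frequent item planted in it.

If $\alpha\ge1$, the light rate satisfies $\mu/p=O(k\log m)$, and we take $\Lambda=1$. Provided that $np\ge C\log^4N$, a memory of $O(k\log^5N)$ bits gives unbiased top-k counts with constant mean squared error.

### 5.2 Aggregation and Heavy Changes

Suppose that $D$ sites or time windows run independent copies of the unbiased sketch. Let each stream be stationary and satisfy the hypotheses of Theorem 1. The streams may depend on one another arbitrarily. Choose one frequent item in each stream.

Given the streams, the $D$ errors are independent and have mean zero. Any signed sum of the $D$ counts is therefore estimated with mean squared error $O(D\lambda\log\lambda)$. For $D=2$, this covers the change of an item that is frequent in two windows. In contrast, if all sites see the same stream and use a sketch with $\mathbb Eb^2=\beta^2$, the sum has mean squared error at least $D^2\beta^2$.

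The rates must be stable *within* a window, as the next result shows.

**Theorem 6** *Under the hypotheses of Theorem 5, let $v=\lfloor c\lambda/p\rfloor$ for a small constant $c$. Consider the planted stream, and its variant in which planting begins after position $v$. On at least one of the two, the mean squared error is $\Omega(\lambda^2)$.*

*Proof* By Lemma 6, the two laws of $(\rho,I,M_v)$ are within total variation distance $\sqrt{20(pv+2)/\lambda}\le1/4$. Let $G$ be the count of $I$ in the first $v$ positions. As in Step 2 above, $\mathcal E+G$ is a function of $(\rho,I,M_v)$ and the later inputs, so its two laws are also within distance $1/4$.

Hence either $\mathcal E+G<pv/2$ with probability at least $3/8$ on the planted stream, or $\mathcal E+G\ge pv/2$ with probability at least $3/8$ on the variant. For large $\lambda$, we have $G\ge3pv/4$ on the planted stream and $G\le pv/4$ on the variant, each with probability at least $7/8$. So on one of the two, $|\mathcal E|\ge pv/4$ with probability at least $1/4$. ∎

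### 5.3 Elastic Operations

Theorem 5 restricts the memory only during the first $\lambda/p$ arrivals. Expanding a sketch after that point cannot improve the order of the optimal error.

Conversely, HindcastSketch can release memory as the stream goes on. In the budget $B$ for the probes of epoch $j$, replace $\Lambda$ by $\Lambda_j=\max\{\Lambda,2^j16^{-L}\}$. If $\Lambda_j>\Lambda$, only depth $L$ is used, and (2) holds with $\Lambda_j$ in place of $\Lambda$. Lemmas 3 and 4, and hence Theorem 4, are unchanged. So is Theorem 2.

A probe that is running at a time $t\ge2^{L+2}\ell_0$ started after position $t/2$, so its epoch has $2^j\ge t/\ell$. The proof of Theorem 3 then bounds the memory at time $t$ by
$$O\Big(\min\Big\{\frac{\mu}{p\Lambda},\ \frac{\mu\log^4N}{p^2t}\Big\}+R\log^5N\Big)\text{ bits}.$$
For smaller $t$, this bound already follows from Theorem 3. These two facts agree with the asymmetry between compression and expansion observed in [1].

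## 6 Conclusion

For i.i.d. streams in the range of Theorem 1, the accuracy with which frequent items can be counted is governed by the single quantity $\lambda=\mu/(pS)$. The optimal mean squared error is $\Theta(\lambda)$, and unbiasedness raises it to $\Theta(\lambda\log\lambda)$.

Our sketch assumes ideal hash functions and known parameters. We have not optimized its constants or its update time, and we report no experiments. For adversarial orders, and for items that are not frequent, we prove unbiasedness and the memory bound but no useful error bound. It remains open whether one unbiased estimator can attain both the error above and the worst-case variance of Count Sketch.
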